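# Almost-Global Planar Formation Control on Trees Without a Common Handedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent controllers that achieve a planar formation on a tree without a common orientation assume that all local frames have the same handedness. This assumption has been described as necessary to exclude the mirror image. This paper shows that it is not, and determines how far it can be relaxed. For single integrators with fixed orthonormal frames, a noncollinear formation can be stabilized at rest, locally exponentially and almost globally, if and only if no two admissible assignments of handedness are opposite. Thus, one agent known to be right-handed suffices, and so does an unidentified right-handed majority. The controller is distributed, has memory, and is smooth wherever neighbors do not coincide. It allows any positive gains if one agent is known to be right-handed, and requires one small gain otherwise.

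We also prove lower bounds for all finite-dimensional, time-invariant $C^1$ controllers that stabilize every translation and rotation of the target at rest. If the set of admissible assignments is maximal, each of them has all the rest configurations of our controller, and none is a Euclidean gradient flow. Finally, given one calibrated agent, the other frames may be unknown similarities. No larger group of linear maps is possible if another internal agent has noncollinear target edges.

## I. Introduction

Formation control steers a group of agents to a prescribed shape using relative measurements [3]. Its methods differ in the links that they need and in what the local frames must have in common.

Zhao, Wu, and García de Marina [1] showed that a tree suffices in the plane, even without a common orientation. Their gradient controller converges almost globally. Bautista Villar *et al.* [2] then removed its undesired equilibria and obtained convergence from every start with distinct neighbors. Both works require a common handedness, and [1] states that any method that resolves the mirror-image ambiguity needs one. The orientation-alignment and orientation-estimation methods of [4], [5] also take the frames to be rotations of one another.

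There is a real obstacle to dropping this assumption. Consider four agents on a path that should form the letter U. Reflect one half of the path, together with its frames, across the middle edge. The formation is now a Z, but no measurement has changed. If the handedness is unknown, a controller that can rest at the U can therefore rest at the Z, however much the agents communicate.

Related work does not overcome this obstacle. Weak rigidity [6] uses reflection-invariant inner products and applies to nonrigid graphs, but its planar guarantees are local beyond three agents and do not select a mirror image. Improper frame errors can destabilize consensus laws [7]. The idea that robots can reveal their frames by moving appears in [8], for discrete-step robots with full visibility. Unknown control directions are classically treated by Nussbaum gains [9], which assume that the regulation error is measured. Here the unknown signs also determine whether there is an error.

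Our approach rests on the fact that identical measurements force identical equilibria but not identical stability. We make each agent turn about its neighbor in such a way that a disagreement in handedness produces an offset of exactly half a turn. A first-order filter detects and cancels the offset. The Z remains an equilibrium, but it is a saddle. Table I compares the outcome with [1], [2].

**Table I. Formation control on a tree with $|\mathcal E_I|$ internal edges.** The last column assumes that one internal agent is known to be right-handed and that every internal agent has noncollinear target edges.

| | Virtual phases [1] | Lifted coordinates [2] | This paper |
|---|---|---|---|
| Handedness | Common | Common | Unknown for $N-1$ agents |
| Scalars exchanged | $N-1+\lvert\mathcal E_I\rvert$ | One per edge direction | $N-1+\lvert\mathcal E_I\rvert$ |
| Convergence | Almost global | From all starts with distinct neighbors | Almost global |
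| Undesired rest shapes | $2^{\lvert\mathcal E_I\rvert}-1$, collapsed | None | $2^{\lvert\mathcal E_I\rvert}-1$, folded; the minimum |
| Gradient flow | Yes | Yes | Impossible in the Euclidean metric |

The contributions are listed below. The impossibility statements concern finite-dimensional, time-invariant $C^1$ controllers that hold the target at rest as specified in Problem 1. Such controllers may be centralized.

- For a noncollinear target, the problem is solvable exactly when no two admissible handedness patterns are opposite (Theorem 3). A single controller can thus serve $2^{N-1}$ patterns, and no more.
- For our controller, every trajectory starting with distinct neighbors converges, subject to one small gain when no agent's handedness is known. Each equilibrium has one unstable direction per folded edge (Theorems 1 and 2). For a maximal set of patterns, the set of rest configurations is the smallest possible (Corollary 1).
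- Given one calibrated agent and another internal agent with noncollinear target edges, the similarities form the largest tolerable group of frame uncertainties that contains the rotations (Theorem 4).
- For a maximal set of patterns, no solution preserves the centroid or is a Euclidean gradient flow. If only one agent's handedness is known and four other agents are leaves, memory is necessary (Theorem 5).

Sections II and III fix the notation and the problem. Section IV describes what the measurements cannot distinguish. Section V constructs and analyzes the controller, and Section VI proves the remaining lower bounds. Examples and conclusions follow in Sections VII and VIII.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a tree with $\mathcal V=\{1,\dots,N\}$ and $N\ge3$. The set $\mathcal V_I$ of internal agents consists of the vertices that are not leaves. The set $\mathcal E_I$ consists of the edges between internal agents, so that $|\mathcal E_I|=|\mathcal V_I|-1$.

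We root the tree at agent 1. Whenever an agent $j\neq1$ is under discussion, $i$ denotes its parent. The set $\mathcal V_j$ consists of $j$ and its descendants.

### B. Planar Frames

Let $R(\theta)$ be the rotation by $\theta$, and put $E:=R(\pi/2)$, $J:=\operatorname{diag}(1,-1)$, $q(\theta):=\operatorname{col}(\cos\theta,\sin\theta)$, and $\mathbb T:=\mathbb R/2\pi\mathbb Z$. A $2\times2$ matrix acts on a configuration, or on a tuple of frames, agent by agent.

The frame of agent $k$ is a constant invertible matrix $F_k$, and a vector $v$ has local coordinates $F_k^{-1}v$. Except in Section VI-A, $F_k\in O(2)$. The *handedness* of the frame is $s_k:=\det F_k$, and

$$F_kEF_k^{-1}=s_kE. \tag{1}$$

We call $s\in\{\pm1\}^N$ the *pattern* of $F=(F_1,\dots,F_N)$. Products of sign vectors are taken entrywise.

### C. Hyperbolic Equilibria

We use the stable manifold theorem [13] in the following form. Suppose that a hyperbolic equilibrium of a smooth vector field has $k$ eigenvalues with positive real part. Then the points whose trajectories converge to it form an immersed submanifold of codimension $k$, and their convergence is exponential. For $k\geq1$, this set has measure zero.

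## III. Problem Formulation

Agent $k$ measures $F_k^{-1}(p_l-p_k)$ for each neighbor $l$ and commands a velocity in its own frame:

$$\dot p_k=F_ku_k. \tag{2}$$

Let $y(p,F)$ collect all the measurements. Let $\mathcal D$ be the set of configurations in which no two neighbors coincide. Given $p^*\in\mathcal D$, the desired set is

$$\mathcal S^*:=\{\mathbf 1_N\otimes a+R(\theta)p^*:\ a\in\mathbb R^2,\ \theta\in\mathbb R\}.$$

A *controller* is a law

$$(u,\dot\xi)=f(y,\xi),\qquad \xi\in\mathbb R^n, \tag{3}$$

where $n\ge0$, the map $f$ does not depend on $F$, and $f$ is $C^1$ wherever all measured vectors are nonzero. The closed-loop state is $x=(p,\xi)\in\mathcal D\times\mathbb R^n$. A *rest configuration* is the position component of an equilibrium.

**Problem 1.** Given a set $\mathcal F$ of admissible tuples of frames, find a controller with the following properties for every $F\in\mathcal F$.

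- **(P1)** Every $p\in\mathcal S^*$ is the position component of an equilibrium $x^\circ$ with the following stability property. For some $C,\lambda>0$, all solutions starting near $x^\circ$ exist for $t\ge0$ and satisfy
$$\operatorname{dist}(p(t),\mathcal S^*)\le Ce^{-\lambda t}\|x(0)-x^\circ\|.$$
- **(P2)** For almost every $x(0)$, the solution exists for $t\geq0$ and $\operatorname{dist}(p(t),\mathcal S^*)\to0$.

For a nonempty set $\mathcal H\subseteq\{\pm1\}^N$, *Problem 1 for $\mathcal H$* is the case in which $\mathcal F$ consists of all orthonormal frames with pattern in $\mathcal H$. We call $\mathcal H$ *maximal* if it contains exactly one of $s$ and $-s$ for every $s$. An example is

$$\mathcal H_1:=\{s:\ s_1=1\},$$

which says that only agent 1 is known to be right-handed.

**Remark 1.** Properties (P1) and (P2) are those established in [1] for $\mathcal H=\{\mathbf 1_N\}$. As in [1], the initial state includes the memory of the controller. The class (3) permits unlimited communication, which strengthens the lower bounds. Our construction uses only messages between neighbors.

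## IV. Folded Formations and Handedness Condition

### A. Folded Formations

For $m\in\{\pm1\}^N$, let $\mathcal S_m$ be the set of configurations satisfying two conditions:

- every edge has the same length as in $p^*$;
- at every agent $k$, the signed angle between any two incident edges is $m_k$ times its value in $p^*$, modulo $2\pi$.

A tree can be laid out edge by edge from these data. Hence $\mathcal S_m$ is a single orbit of the translations and rotations. We have $\mathcal S_{\mathbf 1_N}=\mathcal S^*$ and $\mathcal S_{-m}=J\mathcal S_m$. We say that an edge is *folded* if $m$ changes sign across it.

An internal agent is *bent* if its edges are not all collinear in $p^*$. If all internal agents are bent, then $\mathcal S_m=\mathcal S_{m'}$ exactly when $m$ and $m'$ agree on $\mathcal V_I$.

**Lemma 1.** *Let $p\in\mathcal S_m$, and let $F$ have pattern $s$. Then there are frames $F'$ with pattern $sm$ such that $y(p,F)=y(p^*,F')$.*

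*Proof.* By the definition of $\mathcal S_m$, for each $k$ there is $O_k\in O(2)$ with $\det O_k=m_k$ and $O_k(p_l-p_k)=p_l^*-p_k^*$ for all neighbors $l$. Take $F_k':=O_kF_k$. ∎

### B. Necessary Conditions

**Proposition 1.** *If $p^*$ is not collinear and Problem 1 for $\mathcal H$ is solvable, then $\mathcal H\cap(-\mathcal H)=\varnothing$.*

*Proof.* Suppose that $s,-s\in\mathcal H$, and let $F$ have pattern $s$. Then $JF$ is admissible and $y(Jp,JF)=y(p,F)$. Hence $(p(t),\xi(t))$ is a solution for $F$ exactly when $(Jp(t),\xi(t))$ is a solution for $JF$. By (P2), almost every solution for $F$ approaches both $\mathcal S^*$ and $J\mathcal S^*$. These sets are disjoint and compact modulo translations, so their distance is positive. This is a contradiction. ∎

**Proposition 2.** *Suppose that a controller solves Problem 1 for $\mathcal H$, and let $F$ have pattern $s\in\mathcal H$. Then its set of rest configurations contains*

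$$\bigcup_{c\in\mathcal H}\mathcal S_{sc}. \tag{4}$$

*If $\mathcal H$ is maximal and all internal agents are bent, this set contains $2^{|\mathcal E_I|}-1$ shapes that are congruent neither to one another nor to $p^*$.*

*Proof.* Let $c\in\mathcal H$ and $p\in\mathcal S_{sc}$. Lemma 1 gives frames $F'$ with pattern $c$ such that $y(p,F)=y(p^*,F')$. By (P1) for $F'$, there is $\xi$ with $f(y(p^*,F'),\xi)=0$. Thus $(p,\xi)$ is an equilibrium for $F$.

If $\mathcal H$ is maximal, the vectors $sc$ include one of $\pm m$ for every $m$. If all internal agents are bent, the labeled shapes $\mathcal S_m$ and $\mathcal S_{m'}$ are congruent exactly when $m=\pm m'$ on $\mathcal V_I$. This gives $2^{|\mathcal V_I|-1}=2^{|\mathcal E_I|}$ congruence classes, one of which is that of $p^*$. ∎

The next section shows that both propositions are tight.

## V. Controller Design and Convergence Analysis

### A. Half-Turn Formation Controller

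Assume that $\mathcal H\cap(-\mathcal H)=\varnothing$, and extend $\mathcal H$ to a maximal set $\bar{\mathcal H}$. If $\mathcal H\subseteq\mathcal H_1$, take $\bar{\mathcal H}=\mathcal H_1$. We call this the *trusted-root case*.

For $j\ne1$, let $r_j:=p_j-p_i$, $r_j^*:=p_j^*-p_i^*$, and $d_j:=\|r_j^*\|$. The root stores a phase $\vartheta\in\mathbb R$ with $\dot\vartheta=0$, which keeps the final orientation free. We set $r_1:=F_1q(\vartheta)$, $r_1^*:=q(0)$, and $d_1:=1$.

Let $\beta_k\in\mathbb T$ be the direction of $r_k$. Let $\alpha_j^*\in(-\pi,\pi]$ be the signed angle from $r_i^*$ to $r_j^*$. The parent $i$ knows $r_i$ and $r_j$ in its own frame, so it can compute

$$\alpha_j:=s_i(\beta_j-\beta_i)\in\mathbb T.$$

Each agent $i$ with children stores an estimate $c_i\in\mathbb R$ of $s_i$. For each child $j$, it also stores an estimate $h_j\in\mathbb R$ of $s_is_j$ and computes

$$\delta_j:=\alpha_j-c_i\alpha_j^*-\frac\pi2(1-h_j). \tag{5}$$

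With gains $k_p,k_h,k_c>0$, the controller is $u_1=0$ and, for $j\neq1$,

$$u_j=k_p\left[\left(\frac{d_j^2}{\|r_j\|^2}-1\right)I_2-\sin\delta_j\,E\right]F_j^{-1}r_j, \tag{6a}$$

$$\dot h_j=k_h(\cos\delta_j-h_j), \tag{6b}$$

$$\dot c_j=k_c(c_ih_j-c_j)\qquad\text{if $j$ is internal}. \tag{6c}$$

The radial term is a collision barrier of the kind used on trees in [10]. The tangential term tends to drive $\delta_j$ to $0$ if $s_i=s_j$, and to $\pi$ otherwise. The filter (6b) records which case occurs, and the last term of (5) compensates for the half-turn.

In the trusted-root case, we set $c_1\equiv1$ and the design is complete.

Otherwise, the root must infer its own handedness. For $b\in\{\pm1\}^N$ with $b_1=1$, let $w(b):=\sum_k2^kb_k$. These numbers are distinct even integers. We can therefore choose a smooth $\Phi:\mathbb R\to[-1,1]$ that equals, on each interval $[w(b)-\frac12,w(b)+\frac12]$, the unique sign $\epsilon$ with $\epsilon b\in\bar{\mathcal H}$. Each agent $k$ with children stores one more scalar $g_k$, and

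$$\dot g_k=k_c\Big(2^k+\sum_{l\text{ child of }k}h_lg_l-g_k\Big),\qquad \dot c_1=k_c\big(\Phi(g_1)-c_1\big). \tag{7}$$

For an agent $l$ without children, $g_l:=2^l$.

### B. Convergence Analysis

The first step is to remove the unknown signs from the dynamics of each edge. For $j\neq1$, define

$$\rho_j:=\frac{\|r_j\|}{d_j},\qquad \eta_j:=s_is_jh_j,\qquad \psi_j:=\begin{cases}\delta_j,&s_i=s_j,\\ \pi-\delta_j,&s_i\ne s_j.\end{cases}$$

Then $\sin\psi_j=\sin\delta_j$, $\cos\psi_j=s_is_j\cos\delta_j$, and $\dot\psi_j=s_is_j\dot\delta_j$. By (1), (2), and (6a),

$$\dot p_j=k_p\big[(\rho_j^{-2}-1)I_2-s_j\sin\psi_j\,E\big]r_j. \tag{8}$$

Since $\dot r_j=\dot p_j-\dot p_i$, it follows that

$$\dot\rho_j=k_p(\rho_j^{-1}-\rho_j)-\frac{r_j^\top\dot p_i}{d_j\|r_j\|},\qquad \dot\beta_j=-k_ps_j\sin\psi_j-\frac{(Er_j)^\top\dot p_i}{\|r_j\|^2}. \tag{9}$$

Differentiating (5) shows that, for either relative handedness, $(\psi_j,\eta_j)$ obeys the system

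$$\dot\psi=-k_p\sin\psi+\frac\pi2k_h(\cos\psi-\eta)+e,\qquad \dot\eta=k_h(\cos\psi-\eta) \tag{10}$$

on $\mathbb T\times\mathbb R$, with the input

$$e_j=-s_j\frac{(Er_j)^\top\dot p_i}{\|r_j\|^2}-s_j\dot\beta_i-s_is_j\alpha_j^*\dot c_i. \tag{11}$$

For $e=0$, the equilibria of (10) are $P:=(0,1)$ and $Q:=(\pi,-1)$. The eigenvalues are $-k_p,-k_h$ at $P$ and $+k_p,-k_h$ at $Q$.

**Lemma 2.** *Let $k_p,k_h>0$ and $e=0$. Every solution of (10) that is bounded on all of $\mathbb R$, other than the constant solution $Q$, converges to $P$ as $t\to\infty$.*

*Proof.* Put $v:=\cos\psi-\eta$, so that $\dot\eta=k_hv$. Then

$$\dot v=k_p\sin^2\psi-a(t)v,\qquad a(t):=k_h\Big(1+\frac\pi2\sin\psi(t)\Big).$$

Hence $v(t)\exp\big(\int_0^ta\big)$ is nondecreasing, and so is the sign of $v$. Consequently, $\eta$ is first nonincreasing and then nondecreasing, where either phase may be absent.

Being bounded, $\eta$ has limits as $t\to\pm\infty$. Since $\dot v$ is bounded, Barbalat's lemma gives $v\to0$ at both ends. Thus $\cos\psi$ has limits, and by continuity so does $\psi$. The solution therefore tends to an equilibrium at each end.

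Suppose that its forward limit is $Q$. Its backward limit cannot be $P$, because $P$ is asymptotically stable. So $\eta\to-1$ at both ends, and the monotonicity just described gives $\eta\le-1$ throughout. On the other hand, boundedness implies

$$\eta(t)=k_h\int_{-\infty}^te^{-k_h(t-\tau)}\cos\psi(\tau)\,d\tau\ge-1.$$

Hence $\eta\equiv-1$ and $\psi\equiv\pi$. ∎

The next lemma transfers this conclusion to small inputs by a standard limiting-equation argument (cf. [11]).

**Lemma 3.** *For every $\nu>0$ there is $\mu>0$ with the following property. If $e$ is continuous and $\limsup_{t\to\infty}|e(t)|\le\mu$, then every solution $\zeta$ of (10) satisfies*

$$\limsup_{t\to\infty}\operatorname{dist}(\zeta(t),P)\le\nu\quad\text{or}\quad\limsup_{t\to\infty}\operatorname{dist}(\zeta(t),Q)\le\nu.$$

*In particular, if $e\to0$, then $\zeta$ converges to $P$ or to $Q$.*

*Proof.* A local quadratic Lyapunov function provides $\mu_0>0$ and an open neighborhood $U$ of $P$, contained in its $\nu$-ball, that is forward invariant while $|e|\le\mu_0$.

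Suppose that the claim fails. Then there are solutions $\zeta_n=(\psi_n,\eta_n)$ with $\limsup|e_n|\le1/n$ that violate both alternatives. The second equation of (10) gives $\limsup|\eta_n|\le1$. We can thus choose $t_n\geq n$ such that

$$\operatorname{dist}(\zeta_n(t_n),Q)\ge\nu,\qquad |e_n|\le2/n\ \text{ and }\ |\eta_n|\le2\ \text{ on }[t_n-n,\infty).$$

By the Arzelà–Ascoli theorem, a subsequence of $\zeta_n(t_n+\cdot)$ converges locally uniformly to a solution with $e=0$ that is bounded on $\mathbb R$. This solution is not $Q$, so it enters $U$ by Lemma 2. For large $n$ in the subsequence, $\zeta_n$ then enters $U$ and stays there. This is a contradiction. ∎

Let $z$ collect the variables $\rho_j,\psi_j,\eta_j$ and those of $c_k,g_k$ that are states. By (5), the differences $\beta_j-\beta_i$ can be recovered from $z$. Hence $x\mapsto(p_1,\vartheta,z)$ is a smooth change of coordinates. The variables $p_1$ and $\vartheta$ are constant. The inner products in (9) and (11) involve the directions only through their differences, so $z$ obeys a smooth autonomous system that does not depend on $(p_1,\vartheta)$.

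**Theorem 1.** *Let $k_p,k_h>0$. There is $\bar k\in(0,\infty]$, independent of the frames and of the initial state, such that the following holds for $0<k_c<\bar k$. Every closed-loop solution with $p(0)\in\mathcal D$ exists for all $t\ge0$, remains in $\mathcal D$, and converges to an equilibrium. In the trusted-root case, $\bar k=\infty$.*

*Proof. Existence.* By (6b), each $h_j$ is bounded. Induction towards the root then bounds each $g_k$. Since $|\Phi|\leq1$, induction away from the root bounds each $c_k$.

Next, $\dot p_1=0$. If $\dot p_i$ is bounded, (9) confines $\rho_j$ to a compact subset of $(0,\infty)$, and (8) bounds $\dot p_j$. By induction, the solution stays in $\mathcal D$ and exists for all $t\ge0$.

*The root's estimate settles.* This step is unnecessary in the trusted-root case. In general, the filter equations give $\limsup|h_j|\le1$ and $\limsup|c_k|\le1$. Therefore

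$$\limsup_{t\to\infty}|\dot c_k|\le2k_c. \tag{12}$$

We claim that, for every $j\neq1$ and $\nu>0$, all sufficiently small $k_c$ have the following property. Along every solution, the upper limits of $\|\dot p_j\|$, of $|\dot\beta_j|$, and of the distance from $(\psi_j,\eta_j)$ to one fixed point of $\{P,Q\}$ are at most $\nu$.

We use induction on the depth, starting from $\dot p_1=0$ and $\dot\beta_1=0$. The function $\rho^{-1}-\rho$ vanishes at 1 and has slope at most $-1$. Hence (9) yields

$$\limsup|\rho_j-1|\le\frac{\limsup\|\dot p_i\|}{k_pd_j}. \tag{13}$$

By (11)–(13) and the claim for the parent, $\limsup|e_j|$ is as small as desired when $k_c$ is small. Lemma 3 then gives the assertion on $(\psi_j,\eta_j)$. In particular, $\sin\psi_j$ is eventually small, so (8) and (9) give the assertions on $\dot p_j$ and $\dot\beta_j$. None of the thresholds depends on the frames or on the initial state. This proves the claim.

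It follows that each $h_j$ is asymptotically within $\nu$ of a fixed sign. Let $b_k$ be the product of these signs along the path from 1 to $k$, with $b_1=1$. Induction towards the root in (7) gives

$$\limsup|g_1-w(b)|\le C_N\nu,$$

where $C_N$ depends only on $N$. Choose $\nu$ with $C_N\nu<1/2$, and let $\bar k$ be the corresponding threshold. Then $\Phi(g_1)$ is eventually constant, so $c_1$ converges and $\dot c_1\to0$.

*Convergence.* Suppose that $c_i$ converges and that $\dot p_i,\dot\beta_i,\dot c_i\to0$, as we now know for the root. Then $\rho_j\to1$ by (13), and $e_j\to0$ by (11). By Lemma 3, $(\psi_j,\eta_j)$ converges to $P$ or $Q$. Equations (8) and (9) give $\dot p_j,\dot\beta_j\to0$. If $j$ is internal, (6c) shows that $c_j$ converges and $\dot c_j\to0$.

By induction, this holds for all agents. The filters $g_k$ then converge as well. Thus $z$, and hence $x$, converges to a point of the state space. That point is an equilibrium. ∎

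For $\mathcal C\subseteq\mathcal E$, let $\mathcal Z_{\mathcal C}$ be the set of equilibria at which $(\psi_j,\eta_j)=Q$ on the edges of $\mathcal C$ and $(\psi_j,\eta_j)=P$ on the other edges.

**Theorem 2.** *For any positive gains and any pattern $s$, the equilibrium set is the disjoint union of the sets $\mathcal Z_{\mathcal C}$, $\mathcal C\subseteq\mathcal E$. Each of them is a single point in the coordinates $z$. Moreover:*

1. *The positions of $\mathcal Z_{\mathcal C}$ form the set $\mathcal S_{sc}$, where $c$ is the unique element of $\bar{\mathcal H}$ for which $sc$ changes sign exactly across the edges of $\mathcal C$.*
2. *The corresponding equilibrium of the $z$-system is hyperbolic and has exactly $|\mathcal C|$ unstable eigenvalues, all equal to $k_p$.*

*Proof. Classification.* At an equilibrium, $\dot p=0$ and all $e_j$ vanish. Hence $\rho_j=1$ and $(\psi_j,\eta_j)\in\{P,Q\}$. A choice of $P$ or $Q$ on each edge fixes the signs $h_j$, and hence their path products $b_k$. It then fixes the $g_k$, with $g_1=w(b)$, and finally the $c_k$. Conversely, these values make all derivatives vanish.

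*Positions.* Put $c_j:=c_ih_j$ also for agents without children. Then $c=c_1b$, which belongs to $\bar{\mathcal H}$ by the choice of $c_1$. The vector $m:=sc$ satisfies $m_im_j=s_is_jh_j=\eta_j$. So it changes sign exactly across $\mathcal C$. This property determines $c$ up to sign, and hence uniquely in $\bar{\mathcal H}$.

Since $\cos\delta_j=h_j=\pm1$, we have $\delta_j=\frac\pi2(1-h_j)$ in $\mathbb T$. By (5),

$$\alpha_j=c_i\alpha_j^*+\pi(1-h_j)=c_i\alpha_j^*\quad\text{in }\mathbb T.$$

Thus $\beta_j-\beta_i=m_i\alpha_j^*$ for every $j\neq1$, and $p\in\mathcal S_m$. Varying $(p_1,\vartheta)$ produces all of $\mathcal S_m$.

*Spectrum.* Near an equilibrium, $\Phi(g_1)$ is constant. Order the variables as follows: first $c_1$; then $\rho_j$, $(\psi_j,\eta_j)$, $c_j$ for the agents $j$ by increasing depth; and last the $g_k$ by decreasing depth. Variables that are not states are omitted.

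Because $\dot p_i=0$ at the equilibrium, the linearizations of the coupling terms in (9) and (11) involve only earlier variables. The Jacobian is therefore block triangular. Each $c_k$ and $g_k$ contributes the eigenvalue $-k_c$, and each $\rho_j$ contributes $-2k_p$. Each pair $(\psi_j,\eta_j)$ contributes $-k_h$, together with $-k_p$ at $P$ or $+k_p$ at $Q$. ∎

We can now state the main result.

**Theorem 3.** *Let $p^*\in\mathcal D$ be noncollinear. Problem 1 for $\mathcal H$ is solvable if and only if $\mathcal H\cap(-\mathcal H)=\varnothing$.*

*In that case, the controller of Section V-A solves it with the gains of Theorem 1. Every trajectory with $p(0)\in\mathcal D$ converges exponentially to an equilibrium. For each admissible $F$, almost every trajectory has its limit position in $\mathcal S^*$.*

*Proof.* Necessity is Proposition 1.

For sufficiency, let $s\in\mathcal H$. For $\mathcal C=\varnothing$, the vector $c$ in Theorem 2 is $s$. Hence the positions of $\mathcal Z_\varnothing$ form $\mathcal S^*$. The corresponding equilibrium of the $z$-system is exponentially stable, and $p$ is a smooth function of $z$ and the constants $(p_1,\vartheta)$. This gives (P1).

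By Theorems 1 and 2, $z(t)$ converges to one of finitely many hyperbolic equilibria. By the stable manifold theorem, the convergence is exponential, and the initial values of $z$ attracted by the equilibria with $\mathcal C\ne\varnothing$ form a null set. Its product with the space of $(p_1,\vartheta)$ is also null. This gives (P2). ∎

**Corollary 1.** *Let $\mathcal H$ be maximal and $s\in\mathcal H$. The rest configurations of the controller are exactly the set (4), so they are rest configurations of every solution of Problem 1. If $\mathcal G$ is not a star and all internal agents are bent, no solution of Problem 1 converges to $\mathcal S^*$ from every initial state in $\mathcal D\times\mathbb R^n$.*

*Proof.* As $\mathcal C$ ranges over the subsets of $\mathcal E$, the vector $c$ in Theorem 2 ranges over $\bar{\mathcal H}=\mathcal H$. Both claims now follow from Proposition 2. ∎

**Corollary 2.** *If $\mathcal G$ is a star whose center is known to be right-handed, every trajectory of the trusted-root controller with $p(0)\in\mathcal D$ converges to $\mathcal S^*$.*

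*Proof.* Take the center as the root. At every equilibrium, $m_1=s_1c_1=1$. The center is the only internal agent, so $\mathcal S_m=\mathcal S^*$. Apply Theorem 1. ∎

**Corollary 3.** *The criterion of Theorem 3 holds on every connected graph, with $\mathcal D$ defined by a spanning tree.*

*Proof.* Run the controller on that tree. The proof of Proposition 1 does not use the structure of the graph. ∎

### C. Distributed Implementation in Local Frames

Agent $j$ measures $F_j^{-1}r_j$ itself. To implement (6a), it needs only the scalar $\sin\delta_j$ from its parent. If it is internal, it also needs $c_ih_j$ for (6c). Both messages are functions of the parent's own measurements and memory.

With a trusted internal root, the total is $N-1+|\mathcal E_I|$ scalars, which is the number used in [1]. Here the two scalars of an internal edge travel in the same direction. For a general $\mathcal H$, the root can be chosen internal, and (7) adds one scalar per internal edge.

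**Remark 2.** Unlike the law of [1], the controller distinguishes a root, and its speeds are unbounded near coincident neighbors. It prevents collisions only between tree neighbors.

## VI. Limits of Further Improvement

### A. The Largest Group of Frames

Let $\Gamma$ be a subgroup of $GL(2,\mathbb R)$ that contains $SO(2)$. We now allow all agents but one to have unknown frames in $\Gamma$:

$$\mathcal F_\Gamma:=\{F:\ F_1\in SO(2),\ F_k\in\Gamma\text{ for }k\ne1\}.$$

Let $CO(2):=\{\lambda O:\lambda>0,\ O\in O(2)\}$ be the group of linear similarities.

**Theorem 4.** *Suppose that some internal agent $j\ne1$ is bent. Then Problem 1 for $\mathcal F_\Gamma$ is solvable if and only if $\Gamma\subseteq CO(2)$.*

*Proof. Sufficiency.* Put $s_k:=\operatorname{sign}\det F_k$. Identity (1) and the formula for the measured angles remain valid for similarities. Use the trusted-root controller, but for every $j\neq1$ replace $d_j^2/\|r_j\|^2$ in (6a) by

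$$\frac{d_j^2\,\|F_i^{-1}r_i\|^2}{d_i^2\,\|F_i^{-1}r_j\|^2}=\frac{\rho_i^2}{\rho_j^2},\qquad\rho_1:=1.$$

The parent computes this scalar and sends it to $j$.

The only changes in (8)–(11) are that $\rho_j^{-2}$ becomes $\rho_i^2\rho_j^{-2}$ in (8), and $\rho_j^{-1}$ becomes $\rho_i^2\rho_j^{-1}$ in (9). If $\dot p_i$ is bounded and $\rho_i$ stays in a compact subset of $(0,\infty)$, then so does $\rho_j$. If $\dot p_i\to0$ and $\rho_i\to1$, then $\rho_j\to1$. The existence and convergence inductions of Theorem 1 therefore still apply. The equilibria are unchanged, and the Jacobian changes only below its diagonal blocks. So (P1) and (P2) follow as in Theorem 3.

*A larger group contains all shears.* Suppose that $G\in\Gamma\setminus CO(2)$. The matrices $GR(\theta)G^{-1}$ belong to $\Gamma$ and have determinant one. Their operator norm is 1 at $\theta=0$. It is some $a_0>1$ at $\theta=\pi/2$, because $G^\top G$ does not commute with $E$.

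By continuity and the singular value decomposition, $\Gamma$ contains $\operatorname{diag}(a,a^{-1})$ for all $a\in[1,a_0]$. Taking powers gives all $a\ge1$. Hence $\Gamma\supseteq SL(2,\mathbb R)$.

*Shears cannot be tolerated.* Let $j\neq1$ be the bent agent, and define

$$L_a:=I_2+a\,r_j^*(Er_j^*)^\top\in SL(2,\mathbb R),\qquad a\in\mathbb R.$$

These matrices fix $r_j^*$ and satisfy $L_aL_{a'}=L_{a+a'}$. For $k\in\mathcal V_j$, put

$$p_k^a:=p_j^*+L_a(p_k^*-p_j^*),\qquad F_k^a:=L_a.$$

For the other agents, put $p_k^a:=p_k^*$ and $F_k^a:=I_2$. Then $F^a\in\mathcal F_\Gamma$ and

$$y(p^{a-a'},F^a)=y(p^*,F^{a'}). \tag{14}$$

For $a\ne0$, we have $p^a\notin\mathcal S^*$. Indeed, agent $j$ and its parent have not moved, whereas some child of $j$ has.

Suppose that a controller satisfies (P1). For each $a$, it has an equilibrium $(p^*,\xi_a)$ for the frames $F^a$. All solutions starting within some distance $\varepsilon_a>0$ of this equilibrium approach $\mathcal S^*$.

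There is $\varepsilon>0$ such that $\varepsilon_a>\varepsilon$ for uncountably many $a$. An uncountable subset of $\mathbb R^{1+n}$ contains distinct points that are arbitrarily close. Applying this to the points $(a,\xi_a)$, we find two such values $a\ne a'$ with

$$\|(p^{a-a'},\xi_{a'})-(p^*,\xi_a)\|<\varepsilon.$$

By (14), the state $(p^{a-a'},\xi_{a'})$ is an equilibrium for $F^a$. Its position is outside $\mathcal S^*$, which contradicts the choice of $\varepsilon_a$. ∎

### B. Gradient Structure and Memory

We use one consequence of (P1). Let $\mathcal T$ be the three-dimensional tangent space of $\mathcal S^*$ at $p^*$. Linearize the closed loop at the equilibrium over $p^*$ given by (P1), and let $v(t)$ be the position component of any solution of the linearization. Apply the estimate in (P1) to an initial perturbation of size $\varepsilon$, divide by $\varepsilon$, and let $\varepsilon\to0$ with $t$ fixed. The same exponential bound then holds for $\operatorname{dist}(v(t),\mathcal T)$, so

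$$\operatorname{dist}(v(t),\mathcal T)\to0. \tag{15}$$

**Theorem 5.** *Consider a controller that solves Problem 1 for $\mathcal H$ on the tree $\mathcal G$.*

1. *If $\mathcal H$ is maximal, the controller cannot preserve the centroid for all admissible frames. In particular, its closed loop cannot be a Euclidean gradient flow for all admissible frames.*
2. *If $\mathcal H=\mathcal H_1$ and at least four agents other than agent 1 are leaves, the controller has memory, that is, $n\ge1$.*

*Proof. Centroid.* Suppose that $\sum_k\dot p_k=0$ at every state, for all admissible frames. Fix such frames, a state, and an agent $j\ne1$. Let $K$ be the linear reflection that fixes $r_j$. Reflect the positions and frames of the agents in $\mathcal V_j$ across the line through $p_i$ and $p_j$.

The measurements are unchanged. Hence the velocities in $\mathcal V_j$ are multiplied by $K$, and the others are unchanged. Since $\mathcal H$ is maximal, either the new frames or their global mirror image are admissible. In both cases, the new velocities sum to zero. Therefore $K$ fixes $\sum_{k\in\mathcal V_j}\dot p_k$, that is,

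$$(Er_j)^\top\sum_{k\in\mathcal V_j}\dot p_k=0\qquad\text{at every state.}$$

Differentiate this identity at the equilibrium over $p^*$, where $\dot p=0$. It follows that the linearized system conserves

$$\Lambda v:=\Big(\sum_{k\in\mathcal V}v_k,\ \ \Big((Er_j^*)^\top\sum_{k\in\mathcal V_j}v_k\Big)_{j\ne1}\Big)\in\mathbb R^{N+1}.$$

The $N$ subtree sums are linear coordinates on $\mathbb R^{2N}$, so $\Lambda$ is onto. By (15), however, $\Lambda v(0)\in\Lambda\mathcal T$ for every $v(0)$. This gives $N+1\le3$, a contradiction.

*Gradient flows.* Suppose that $\dot x=-\nabla W(x)$. The vector field is invariant under common translations. So the derivative of $W$ along any common translation has zero gradient, and is constant on the connected state space. It vanishes at an equilibrium, and hence everywhere. The flow thus preserves the centroid.

*Memory.* Suppose that $n=0$. Fix admissible frames $F$ and four leaves other than agent 1. For $\tau\in\{\pm1\}^4$, obtain $F^\tau$ by reflecting the frame of leaf $\ell$ across its edge in $p^*$ whenever $\tau_\ell=-1$. All $F^\tau$ are admissible and give the same measurements $y^\circ$ at $p^*$.

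Rotating the frame of a leaf rotates only that leaf's measurement. By (P1), $f$ remains zero under this rotation. Hence $Df(y^\circ)$ annihilates tangential variations of each leaf's measurement. The derivatives of $y(\cdot,F^\tau)$ and $y(\cdot,F)$ at $p^*$ differ only by such variations.

The closed-loop Jacobian for $F^\tau$ is therefore $D_\tau A$. Here $A$ is the Jacobian for $F$, and $D_\tau$ multiplies the tangential velocity of leaf $\ell$ by $\tau_\ell$. Define $D_\tau$ in the same way for $\tau\in\mathbb R^4$. Since $A\mathcal T=0$, the matrix $D_\tau A$ induces a map $\bar A_\tau$ on $\mathbb R^{2N}/\mathcal T$.

By (15), $\bar A_\tau$ is Hurwitz for all sixteen sign vectors, so $\det(-\bar A_\tau)>0$ for each of them. Each $\tau_\ell$ multiplies a matrix of rank at most one, so this determinant is affine in each $\tau_\ell$. Its average over the sign vectors is thus $\det(-\bar A_0)$. This is zero, because

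$$\operatorname{rank}\bar A_0\le\operatorname{rank}D_0=2N-4<2N-3.$$

We have reached a contradiction. ∎

The last step is in the spirit of the determinant sign conditions for integral control [12]. The first statement supports the reasoning of [1] within its own class of controllers: no change of potential can make a Euclidean gradient flow serve a maximal set of patterns.

## VII. Examples

We apply the results to the two formations simulated in [1]. The numbers below follow from the theorems, and no simulations are reported. Both targets are regular polygons, so every internal agent is bent.

*Example (a): an octagon on a path.* Here $N=8$ and $|\mathcal E_I|=5$. Suppose that one internal agent is known to be right-handed. The controller exchanges 12 scalars, as in [1], and serves 128 patterns with any positive gains. It has 31 undesired rest shapes, all unstable. By Corollary 1, every solution of Problem 1 has these 31 rest shapes.

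*Example (b): a 20-gon on a binary tree.* Here $N=20$ and $|\mathcal E_I|=9$. With a trusted internal root, 28 scalars serve $2^{19}$ patterns, and the minimum number of undesired rest shapes is 511. The tree has ten leaves, so memory is necessary by Theorem 5.

Suppose instead that no agent is trusted, but at most nine are left-handed. No two such patterns are opposite. By Theorem 3, the correct mirror image is still reached almost globally, with 37 scalars and a sufficiently small $k_c$. If up to ten agents may be left-handed, opposite patterns are admissible and no controller solves Problem 1.

## VIII. Conclusion

A common handedness is not needed to stabilize a noncollinear planar formation at rest on a tree. It is necessary and sufficient that no two admissible patterns be opposite. For a maximal set of patterns, the folded formations are rest configurations of every controller in the class considered. The half-turn controller has no others, and it makes all undesired ones unstable. Given one calibrated agent and another bent internal agent, the construction extends to unknown similarities and to no larger group.

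Three questions are not settled here. The first is whether the small-gain condition can be removed when no agent is trusted. The second is whether memory can be avoided on trees with at most three leaves. The third concerns graphs with cycles, where extra links can expose some folds: which of these graphs allow convergence from every initial state?

## References

[1] J. Zhao, Y. Wu, and H. García de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

[2] J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. García de Marina, "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932, 2026.

[3] K.-K. Oh, M.-C. Park, and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, pp. 424–440, 2015.

[4] K.-K. Oh and H.-S. Ahn, "Formation control and network localization via orientation alignment," *IEEE Trans. Autom. Control*, vol. 59, no. 2, pp. 540–545, 2014.

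[5] B.-H. Lee and H.-S. Ahn, "Distributed formation control via global orientation estimation," *Automatica*, vol. 73, pp. 125–129, 2016.

[6] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, "Weak rigidity theory and its application to formation stabilization," *SIAM J. Control Optim.*, vol. 56, no. 3, 2018. arXiv:1804.02795.

[7] Z. Li, C. Li, and R. T. Rajan, "On the stability of consensus control under rotational ambiguities," arXiv:2409.11979, 2024.

[8] I. Suzuki and M. Yamashita, "Distributed anonymous mobile robots: Formation of geometric patterns," *SIAM J. Comput.*, vol. 28, no. 4, pp. 1347–1363, 1999.

[9] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, no. 5, pp. 243–246, 1983.

[10] D. V. Dimarogonas and K. H. Johansson, "Stability analysis for multi-agent systems using the incidence matrix: Quantized communication and formation control," *Automatica*, vol. 46, no. 4, pp. 695–700, 2010.

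[11] L. Markus, "Asymptotically autonomous differential systems," in *Contributions to the Theory of Nonlinear Oscillations*, vol. III. Princeton Univ. Press, 1956, pp. 17–29.

[12] M. Morari, "Robust stability of systems with integral control," *IEEE Trans. Autom. Control*, vol. 30, no. 6, pp. 574–577, 1985.

[13] L. Perko, *Differential Equations and Dynamical Systems*, 3rd ed. Springer, 2001, Sec. 2.7.
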